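# Convergence of R-Learning: Slow Gain Estimates and the Order of the Greedy Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-learning was proposed by Schwartz in 1993 as the average-reward counterpart of $Q$-learning, and whether it converges has remained open. The algorithm keeps a table of action values and an estimate of the optimal gain, and it revises the gain only when the action taken is greedy. We show that convergence depends on when greediness is tested and on how fast the gain is learned. If the test precedes the table update and the gain is learned slowly, R-learning converges almost surely in every finite communicating Markov decision process. This holds along a single trajectory, under any persistently exploring behavior, including $\varepsilon$-greedy. Two counterexamples show that neither condition can be dropped. For every fixed ratio of the two stepsizes, there is a 25-state problem on which convergence has probability zero. If the test follows the table update, as in the textbook pseudocode, the algorithm can fail with a single state, however slowly the gain is learned.

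---

Many control tasks, such as routing, scheduling and inventory management, have no terminal time, and their natural objective is the long-run reward per step, or gain. R-learning (Schwartz, 1993) adapts $Q$-learning to this objective by subtracting a learned estimate of the optimal gain from every reward. It was studied by Singh (1994) and Mahadevan (1996), it appears in the textbook of Sutton and Barto (1998, Sec. 6.7), and variants of it are still being developed (Shtossel et al., 2026). The absence of a convergence proof has been noted from Mahadevan (1996) to Wan, Naik and Sutton (2021). To our knowledge, the question has not been answered in either direction.

Existing guarantees concern other algorithms. Abounadi, Bertsekas and Borkar (2001) analyze RVI $Q$-learning, which reads the gain off the table, and a two-timescale method that needs a recurrent reference state. Wan, Naik and Sutton (2021) analyze Differential $Q$-learning, which revises the gain at every step, and Wan, Yu and Sutton (2024) extend the theory to weakly communicating problems. These asynchronous results use stepsizes indexed by visit counts, under conditions that make all entries learn at asymptotically equal rates. Recent finite-time work also treats other algorithms (Kar et al., 2026; Zurek and Chen, 2026). The closest results for unequal rates are about the linear problem of policy evaluation. Blaser, Wang and Zhang (2026) give sufficient conditions for differential TD learning to converge with stepsizes indexed by time, and Antrobius and Zhang (2026) show that it can diverge off-policy.

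In this paper, we first study how the table behaves when the gain estimate is held at a wrong value. After a transient, *every* Bellman residual points toward the optimal gain and is at least a constant times the error, whatever the relative learning rates of the entries. It therefore does not matter which transitions are used to revise the gain, provided they are selected before their outcomes are seen. This yields almost sure convergence, a convergence rate, and an error bound for constant stepsizes. The same theorem covers Differential $Q$-learning without visit counts. We then show that no fixed stepsize ratio works for all problems, and that testing greediness after the update creates a bias that small stepsizes do not remove.

Sec. 1 gives the background and the two readings of the algorithm. Sec. 2 states the assumptions and explains the difficulty. Sec. 3 proves convergence, Sec. 4 presents the two counterexamples, and Sec. 5 concludes.

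## 1 Introduction of Average-Reward Reinforcement Learning

A finite Markov decision process (MDP) has $n$ states, a finite action set $U(i)$ at each state $i$, and transition probabilities $p_{ij}(u)$. The smallest positive transition probability is $p_{\min}$. Rewards are random and bounded, with mean $r(x)$ at the state-action pair $x=(i,u)$. We assume that the MDP is *communicating*: every state can be reached from every other under some policy.

For a table $Q$, let $V(i)=\max_u Q(i,u)$, and call an action *greedy* if it attains this maximum. Define
$$
(TQ)(i,u)=r(i,u)+\sum_j p_{ij}(u)V(j).
$$
The operator $T$ is monotone and commutes with the addition of constants. Hence it is nonexpansive in the maximum norm $\|\cdot\|$.

In a communicating MDP, the optimal gain $\rho^*$ does not depend on the initial state, and the set
$$
\mathcal Q=\{q:\ Tq=q+\rho^*\mathbf 1\}
$$
is nonempty (Puterman, 1994, Chs. 8–9). This set is closed and invariant under the addition of constants. We do not assume that its elements differ only by constants. Write
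$$
d(Q)=\min_{q\in\mathcal Q}\|Q-q\|,\qquad \operatorname{res}(Q)=\|TQ-Q-\rho^*\mathbf 1\|,\qquad \operatorname{sp}(Q)=\max Q-\min Q .
$$

**Lemma 1.**

(a) We have $\operatorname{res}(Q)\le 2d(Q)$. A policy that is greedy for $Q$ has gain at least $\rho^*-\operatorname{res}(Q)$ from every state.

(b) There is a constant $K$ such that $\operatorname{sp}(Q)\le K(1+\operatorname{res}(Q))$ and $d(Q)\le K\operatorname{res}(Q)$ for all $Q$.

*Proof.* (a) The first claim follows from nonexpansiveness. If $\mu$ is greedy, its reward vector and transition matrix satisfy $r_\mu+P_\mu V-V\ge(\rho^*-\operatorname{res}(Q))\mathbf 1$. Multiply by the Cesàro limit of the powers of $P_\mu$.

(b) Let $z=\|r\|+|\rho^*|+\operatorname{res}(Q)$. Then $|Q(i,u)-\sum_jp_{ij}(u)V(j)|\le z$ for every pair. The function $f=V-\min V$ therefore satisfies $f(j)\le (f(i)+z)/p_{\min}$ whenever $p_{ij}(u)>0$ for some $u$. Following paths from a minimizer of $V$ bounds $\operatorname{sp}(V)$ by a constant times $z$. Since $\operatorname{sp}(Q)\le\operatorname{sp}(V)+2z$, the first inequality follows.

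For the second, we use the bound of Hoffman (1952): the distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times its largest violation. Fix a deterministic policy $\mu$. On the polyhedral cone of tables for which $\mu$ is greedy, $T$ is affine. Minimizing $\operatorname{res}$ over this cone is thus a linear program, and the minimum is attained.

If the minimum is zero, Hoffman's bound gives the inequality on the cone. If it is positive, the inequality follows from the first one, because $d(Q)\le\operatorname{sp}(Q)+\operatorname{sp}(q)$ for any $q\in\mathcal Q$. There are finitely many cones. ∎

### 1.1 R-Learning

At time $t$ the agent is in state $i_t$, takes an action $u_t$, and observes a reward $R_t$ and the next state $i_{t+1}$. With $x_t=(i_t,u_t)$, it computes
$$
\begin{aligned}
\delta_t&=R_t-\rho_t+V_t(i_{t+1})-Q_t(x_t),\\
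Q_{t+1}(x_t)&=Q_t(x_t)+\alpha_t\delta_t,\\
\rho_{t+1}&=\rho_t+\beta_t\chi_t\delta_t .
\end{aligned}\tag{1}
$$
The other entries of the table are unchanged. The *gate* $\chi_t\in\{0,1\}$ selects the transitions that revise the gain estimate.

In R-learning with the **early test**, $\chi_t=1$ exactly when $Q_t(x_t)=V_t(i_t)$. A common variant opens the gate whenever the agent does not explore. Differential $Q$-learning is the case $\chi_t\equiv1$.

The pseudocode of Sutton and Barto (1998, Sec. 6.7), executed line by line, updates the table before testing. We call this the **late test**. It replaces the last line of (1) by
$$
\rho_{t+1}=\rho_t+\beta_t\,\mathbb 1\{Q_{t+1}(x_t)=V_{t+1}(i_t)\}\,\big(R_t-\rho_t+V_{t+1}(i_{t+1})-V_{t+1}(i_t)\big).\tag{2}
$$

## 2 Convergence Problems of R-Learning

Let $\mathcal F_t$ be the history just before $u_t$ is chosen. In (1), we allow $u_t,\chi_t,\alpha_t,\beta_t$ to be chosen by any randomized rule that depends on the history, provided they are fixed before $(R_t,i_{t+1})$ is drawn. We make two assumptions.

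**(A1) Exploration.** There is $p_0>0$ such that $\Pr(u_t=u\mid\mathcal F_t)\ge p_0$ for all $u\in U(i_t)$, and $\Pr(\chi_t=1\mid\mathcal F_t)\ge p_0$.

**(A2) Stepsizes.** There are $a,b>0$, $\gamma\in(0,1]$ and $0\le\omega\le\nu\le1$ such that
$$
\gamma a_t\le\alpha_t\le a_t,\qquad \gamma b_t\le\beta_t\le b_t,\qquad\text{where } a_t=a(t+1)^{-\omega},\quad b_t=b(t+1)^{-\nu}.
$$

For the early test, the second part of (A1) follows from the first. The $\varepsilon$-greedy rule, which takes a uniformly random action with probability $\varepsilon$ and a greedy action otherwise, satisfies (A1).

**Definition 1 (Convergence).** The *error* at time $t$ is $\mathcal E_t=|\rho_t-\rho^*|+d(Q_t)$. The algorithm *converges* if $\mathcal E_t\to0$.

There are finitely many deterministic policies. By Lemma 1(a), convergence therefore implies that all greedy policies are gain-optimal from some time on.

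Three features of R-learning obstruct the usual proofs. First, Differential $Q$-learning with $\beta_t=\eta\alpha_t$ conserves $\rho_t-\eta\sum_xQ_t(x)$, which reduces it to RVI $Q$-learning. The gate destroys this identity. Second, when $\rho\ne\rho^*$ the equation $TQ=Q+\rho\mathbf 1$ has no solution, so there is no fast equilibrium for a two-timescale argument to track. Third, the entries learn at unequal rates that change with the greedy policy. An error in $\rho_t$ thus distorts the table instead of merely translating it.

## 3 R-Learning with the Early Test

### 3.1 Learning with a Frozen Gain Estimate

This subsection is deterministic. A *schedule* is a sequence of coordinates $x_t$ and steps $\alpha_t\in[0,1/2]$, cut at times $0=t_0<t_1<\cdots$ into *blocks* whose steps sum to at most $1$. Block $k$ runs from $t_k$ to $t_{k+1}$. The schedule is *$\lambda$-balanced* if, in each block, the steps given to each coordinate sum to at least $\lambda$.

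The *relaxation* of a map $F$ along a schedule is the sequence
$$
y_{t+1}(x_t)=(1-\alpha_t)y_t(x_t)+\alpha_tF(y_t)(x_t),
$$
with the other coordinates unchanged.

Two facts will be used repeatedly. Over $L$ blocks, $\prod(1-\alpha_t)\ge4^{-L}$. Also, if $F$ is nonexpansive, then so is each step. Hence, if $y'$ starts at $y_0$ and follows the same schedule with an error $w_t$ added to the value of $F$ at step $t$, then
$$
\|y'_t-y_t\|\le\sum_{\tau<t}\alpha_\tau|w_\tau|.\tag{3}
$$

The next lemma tracks a coordinate that is farthest from a fixed point, a device used for partially asynchronous iterations by Tseng, Bertsekas and Tsitsiklis (1990).

**Lemma 2.** For every $N$ and $\theta>0$ there is an integer $L(N,\theta)$ with the following property. For any relaxation of any nonexpansive map $F:[-1,1]^N\to[-1,1]^N$, in one of the first $L(N,\theta)$ blocks all iterates, including the two endpoints, are within $\theta$ of each other.

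*Proof.* We use induction on $N$, with $L(0,\theta)=1$. Put
$$
L'=L(N-1,\theta/2),\qquad h=\frac{\theta}{4L'4^{L'}},\qquad L(N,\theta)=L'\lceil2/h\rceil .
$$
By Brouwer's theorem, $F$ has a fixed point $q$. The distance $\|y_t-q\|$ is nonincreasing and at most $2$. So there is a stretch of $L'$ consecutive blocks over which it falls by at most $h$. Let $D$ be its value at the start of the stretch.

At the end of the stretch, some coordinate $x$ has $|y(x)-q(x)|\ge D-h$. Suppose that $y(x)\ge q(x)$ there; the other case is symmetric. During the stretch, $F(y_t)(x)\le q(x)+D$. The slack $s_t=q(x)+D-y_t(x)\ge0$ therefore satisfies $s_{t+1}\ge(1-\alpha_t)s_t$. Its final value is at most $h$, so $0\le s_t\le4^{L'}h$ throughout. Thus coordinate $x$ varies by at most $4^{L'}h\le\theta$.

Freeze this coordinate at its value at the start of the stretch. This defines a nonexpansive self-map of $[-1,1]^{N-1}$. By (3), the remaining coordinates of $y_t$ stay within $L'4^{L'}h=\theta/4$ of its relaxation. By induction, that relaxation varies by at most $\theta/2$ in one of the $L'$ blocks. In this block $y_t$ varies by at most $\theta$. ∎

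For the rest of this subsection, $y_t$ is a relaxation of $F_\rho(Q)=TQ-\rho\mathbf 1$ along a $\lambda$-balanced schedule, and $e=|\rho-\rho^*|$. All constants depend only on the MDP and $\lambda$.

**Lemma 3.** There are $C_1\ge1$ and $\vartheta\in(0,1)$ such that, for all $t\ge t_k$,
$$
d(y_t)\le C_1\big(\vartheta^kd(y_0)+e\big).
$$

*Proof.* First let $\rho=\rho^*$. Every element of $\mathcal Q$ is a fixed point, so $d(y_t)$ is nonincreasing. Let $D=d(y_0)$, and let $q\in\mathcal Q$ be nearest to $y_0$. The map $F_\rho$ preserves the ball of radius $D$ around $q$. After rescaling, Lemma 2 gives a block among the first $L_1=L(N,\theta)$ in which $y_t$ varies by at most $\theta D$. Here $N$ is the number of state-action pairs.

In this block, the residual vector $F_\rho(y_t)-y_t$ varies by at most $2\theta D$. The net change of each coordinate is a weighted sum of its residuals, with total weight at least $\lambda$. So at the start of the block, $\operatorname{res}(y_t)\le(2+1/\lambda)\theta D$. Choose $\theta$ with $K(2+1/\lambda)\theta\le1/2$. By Lemma 1(b), $d$ is at least halved in any $L_1$ consecutive blocks.

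For general $\rho$, (3) shows that $L_1$ blocks take a distance $D$ to at most $D/2+L_1e$, and that the distance is at most $D+L_1e$ in between. The claim follows with $\vartheta=2^{-1/L_1}$ and $C_1=3L_1$. ∎

In particular, for $t\ge t_k$,
$$
\|F_\rho(y_t)-y_t\|\le2d(y_t)+e\le3C_1\big(\vartheta^kd(y_0)+e\big).\tag{4}
$$
The residuals thus become of order $e$. This alone does not tell us in which direction they would move the gain estimate. The next lemma, which is the main step, determines their signs.

**Lemma 4 (All Residuals Agree).** Let $\sigma=1$ if $\rho\le\rho^*$, and $\sigma=-1$ otherwise. There are $c_2,C_2>0$ such that, for all $t\ge t_k$ and **every** pair $x$,
$$
\sigma\,\big(F_\rho(y_t)-y_t\big)(x)\ \ge\ c_2e-C_2\vartheta^k\big(d(y_0)+e\big).
$$

*Proof.* We treat $\sigma=1$. Apart from Lemma 3, the argument uses only that $T$ is monotone and commutes with constants, so reversing the inequalities gives the other case. In the first two steps, we assume that $e>0$ and that $d(y_t)\le2C_1e$ for all $t$.

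*Step 1: every coordinate rises over long stretches.* Fix a time $s$. Let $q\in\mathcal Q$ be nearest to $y_s$, and let $m_t=\min_x(y_t-q)(x)$. Then $F_\rho(y_t)\ge q+(m_t+e)\mathbf 1$. Hence $m_t$ is nondecreasing, and it gains at least $(1-\exp(-\lambda))e$ in each complete block. If $[s,t]$ contains $\ell\ge0$ complete blocks, it follows that
$$
y_t(x)-y_s(x)\ge\big(\ell(1-\exp(-\lambda))-4C_1\big)e\qquad\text{for all }x.\tag{5}
$$
Fix $\ell$ so large that the right side is at least $e$, and put $c_2=4^{-(\ell+1)}$.

*Step 2: declines disappear in bounded time.* Let
$$
D_k=\sup\{y_s(x)-y_t(x):\ t\ge s\ge t_k,\ x\text{ any pair}\}
$$
be the largest decline after time $t_k$. By (5), $0\le D_0\le4C_1e$.

Let $t$ lie in a block $k'\ge k+\ell$, and put $s=t_{k'-\ell}$. Unrolling the updates of a coordinate $x$ gives
$$
y_t(x)=\pi y_s(x)+(1-\pi)\bar f,
$$
where $c_2\le\pi<1$ and $\bar f$ is a convex combination of the values $F_\rho(y_\tau)(x)$ for $s\le\tau<t$. By the choice of $\ell$,
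$$
\bar f-y_t(x)=\frac{\pi}{1-\pi}\big(y_t(x)-y_s(x)\big)\ge c_2e .
$$
For $t'\ge t$ and $s\le\tau<t$, we have $y_{t'}\ge y_\tau-D_k\mathbf 1$. Monotonicity then gives
$$
F_\rho(y_{t'})(x)\ \ge\ \bar f-D_k\ \ge\ y_t(x)+c_2e-D_k\qquad\text{for all }t'\ge t.\tag{6}
$$
Every later value of coordinate $x$ is a convex combination of $y_t(x)$ and left sides of (6). Therefore
$$
D_{k+\ell}\le\max\{D_k-c_2e,\,0\}.
$$
So $D_k=0$ once $k\ge\ell\lceil4C_1/c_2\rceil$. Taking $t'=t$ in (6), every residual is at least $c_2e$ from block $k_0=\ell\lceil4C_1/c_2\rceil+\ell$ on.

*Step 3: the general case.* Suppose that $e>0$, $k\ge k_0$ and $\vartheta^{k-k_0}d(y_0)\le e$. By Lemma 3, $d(y_t)\le2C_1e$ for all $t\ge t_{k-k_0}$. Steps 1 and 2, started at that time, show that all residuals are at least $c_2e$ for $t\ge t_k$.

In every other case, $e\le\vartheta^{k-k_0}(d(y_0)+e)$. The claim then follows from (4), with $C_2=3C_1+(3C_1+1)\vartheta^{-k_0}$. ∎

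### 3.2 Learning with a Slowly Updated Gain Estimate

We return to the random recursion (1) under (A1) and (A2). Put
$$
p_1=(p_0p_{\min})^n,\qquad\lambda=\frac{\gamma p_1}{8n}.
$$
Take the constants of Lemmas 3 and 4 for this $\lambda$, and set
$$
C_3=\frac{\max\{C_2,3C_1\}}{1-\vartheta},\qquad B=72C_1C_3+2 .
$$
Fix an integer $L$ with
$$
C_1\vartheta^L\le\tfrac14,\qquad c_2\lambda L\ge B+C_3+1.\tag{7}
$$

Starting from a time after which $a_t\le1/2$, cut time into consecutive blocks. A block ends as soon as its sum of $a_t$ reaches $1/2$, so this sum lies in $[1/2,1]$. A *window* consists of $L$ consecutive blocks. In this subsection, $c$ and $C$ denote positive constants that depend only on the MDP, $p_0$ and $\gamma$.

**Lemma 5.** There are $a_0,C_4>0$ and $\eta_0\in(0,1/8]$ with the following property. Consider a window from time $s$ to time $s'$. Suppose that $a_s\le a_0$, that $\eta:=b_s/a_s\le\eta_0$, and that $b_t/a_t\ge\eta/2$ throughout the window. Put $e=|\rho_s-\rho^*|$, $d=d(Q_s)$ and $G=1+e+d$. Then there is a random variable $W\in[0,C]$ such that
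$$
\Pr(W>w\mid\mathcal F_s)\le C\exp(-cw^2/a_s)\qquad(0<w<1),\tag{8}
$$
and
$$
\begin{aligned}
|\rho_{s'}-\rho^*|&\le(1-B\eta)e+2C_3\eta d+C_4\eta WG,\\
d(Q_{s'})&\le\tfrac12d+2C_1e+C_4WG,\\
\max_{s\le t\le s'}\mathcal E_t&\le C_4(e+d+WG).
\end{aligned}\tag{9}
$$

*Proof.* *A crude bound.* Let $q\in\mathcal Q$ be nearest to $Q_s$, and let $z_t=1+\|Q_t-q\|+|\rho_t-\rho^*|$. By Lemma 1(b), $\operatorname{sp}(q)\le K$, so $|\delta_t|\le Cz_t$. Since $\beta_t\le\eta a_t\le a_t$, we get $z_{t+1}\le(1+Ca_t)z_t$. Throughout the window, therefore,
$$
z_t\le CG,\qquad|\delta_t|\le CG,\qquad|\rho_t-\rho_s|\le C\eta G.\tag{10}
$$

*The random variable $W$.* Call the window *balanced* if the realized schedule $(x_t,\alpha_t)$ is $\lambda$-balanced and $\sum\beta_t\chi_t\ge\lambda\eta$ in every block.

In any $n$ consecutive steps, a given pair is visited with conditional probability at least $p_1$. Divide a block into groups of $n$ steps, discarding the remainder, and weight each group by its last $a_t$. If $a_0\le1/(4n)$, the weights sum to at least $1/(4n)$, and their squares sum to at most $a_s$. By Azuma's inequality, the groups that visit the pair have total weight at least $p_1/(8n)$, except with probability $\exp(-c/a_s)$. The same bound applies to the event $\sum a_t\chi_t<p_0/4$. So the window is unbalanced with conditional probability at most $C\exp(-c/a_s)$.

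The noise $\xi_t=\delta_t-(F_{\rho_t}(Q_t)-Q_t)(x_t)$ has mean zero given $\mathcal F_t$ and $u_t,\chi_t,\alpha_t,\beta_t$. This is where we need the gate to be fixed before the outcome is seen. Define
$$
M_t(x)=\sum_{s\le\tau<t}\alpha_\tau\xi_\tau\mathbb 1\{x_\tau=x\},\qquad M'_t=\frac1\eta\sum_{s\le\tau<t}\beta_\tau\chi_\tau\xi_\tau .
$$
Let $\zeta$ be the largest value of $\|M_t\|$ or $|M_t'|$ in the window, and put
$$
W=\zeta/G+\mathbb 1\{\text{the window is unbalanced}\}.
$$
These martingales have increments at most $Ca_tG$, and $\sum a_t^2\le La_s$. Thus $W\le C$, and the maximal form of Azuma's inequality gives (8).

On an unbalanced window $W\ge1$, and (9) follows from (10) if $C_4$ is large. From now on, the window is balanced.

*Comparison with a frozen gain.* Let $y_t$ be the relaxation of $F_{\rho_s}$ from $y_s=Q_s$ along the realized schedule. Lemmas 3 and 4 hold for every balanced schedule, so they apply to $y_t$ on each sample path. Let
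$$
\Delta=\max_t|\rho_t-\rho_s|,\qquad\Gamma=\max_t\|Q_t-y_t\|,\qquad h_t=\big(F_{\rho_s}(y_t)-y_t\big)(x_t).
$$
The sequence $Q_t-M_t$ is a relaxation of $F_{\rho_s}$ with errors at most $2\zeta+\Delta$. By (3),
$$
\Gamma\le\zeta+L(2\zeta+\Delta).
$$
The last line of (1) gives
$$
\Big|\rho_t-\rho_s-\sum_{s\le\tau<t}\beta_\tau\chi_\tau h_\tau\Big|\le\eta L(2\Gamma+\Delta)+\eta\zeta.\tag{11}
$$
Together with (4), these bounds give $\Delta\le C\eta(d+e+\zeta+\Delta)$. For small $\eta_0$, the term in $\Delta$ on the right can be absorbed. Therefore
$$
\Delta,\Gamma\le C\big(\eta(d+e)+\zeta\big),\tag{12}
$$
and the right side of (11) is at most $C\eta(\eta(d+e)+\zeta)$.

*Progress.* Let $\sigma$ be the sign in Lemma 4 for $\rho=\rho_s$, and let $Z=\sigma\sum_{s\le t<s'}\beta_t\chi_th_t$. In each block, $\sum\beta_t\chi_t$ lies in $[\lambda\eta,\eta]$. Summing Lemma 4 and (4) over the $L$ blocks gives
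$$
c_2\lambda L\eta e-C_3\eta(d+e)\ \le\ Z\ \le\ C_3\eta(d+Le).
$$
If $(C_3+c_2\lambda)L\eta_0\le2$, these bounds and (7) imply
$$
|e-Z|\le\big(1-(B+1)\eta\big)e+C_3\eta d .
$$
By (11), $|\rho_{s'}-\rho^*|\le|e-Z|+C\eta^2(d+e)+C\eta\zeta$. For small $\eta_0$, this is the first line of (9).

Lemma 3 and (7) give $d(Q_{s'})\le d/4+C_1e+\Gamma$. With (12), this is the second line for small $\eta_0$. The third line follows from Lemma 3 and (12). ∎

**Theorem 1 (Convergence of R-Learning).** Consider (1) in a finite communicating MDP under (A1) and (A2), with any initial values. There are positive constants $\eta_0,a_0,c,C$, depending only on the MDP, $p_0$ and $\gamma$, such that the following hold.

(a) Suppose that $0<\omega<\nu\le1$, or that $0<\omega=\nu\le1$ and $b/a\le\eta_0$. Then almost surely $\rho_t\to\rho^*$, $d(Q_t)\to0$, and all greedy policies are eventually gain-optimal. If also $\nu<1$, then almost surely
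$$
\mathcal E_t=O\big(t^{-\omega/2}\sqrt{\log t}\big).
$$

(b) Suppose that $\omega=\nu=0$, $a\le a_0$ and $b/a\le\eta_0$. Then for all $t$,
$$
\mathbb E\,\mathcal E_t\le C\exp(-cbt)\,\mathcal E_0+C\sqrt a .
$$

*Proof.* Take consecutive windows starting at times $s_0<s_1<\cdots$, and index the quantities of Lemma 5 by $k$. In (b), take $s_0=0$. In (a), the hypotheses of Lemma 5 hold for all windows if $s_0$ is large. Indeed, $b_t/a_t$ is constant when $\omega=\nu$. When $\omega<\nu$ it tends to zero, and a window starting at $s$ has length $O(s^\omega)=o(s)$.

Suppose that $C_4W_k\le w_k\le1/4$. Then (9) gives
$$
\begin{aligned}
e_{k+1}&\le\big(1-(B-1)\eta_k\big)e_k+3C_3\eta_kd_k+\eta_kw_k,\\
d_{k+1}&\le\tfrac34d_k+3C_1e_k+w_k .
\end{aligned}\tag{13}
$$
Let $\Psi_k=e_k+24C_3\eta_kd_k$. Since $\eta_{k+1}\le\eta_k\le1/8$, the choice of $B$ gives
$$
\Psi_{k+1}\le(1-\eta_k)e_k+21C_3\eta_kd_k+C\eta_kw_k\le(1-\eta_k)\Psi_k+C\eta_kw_k.\tag{14}
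$$

(a) By (8) and the Borel–Cantelli lemma, almost surely we may take $w_k=C\sqrt{a_{s_k}\log s_k}$ for all large $k$. This tends to zero. Also $\sum_k\eta_k=\infty$, because $\sum_tb_t=\infty$ and window $k$ contributes at most $L\eta_k$ to that sum. So (14) gives $\Psi_k\to0$, and hence $e_k\to0$. Then (13) gives $d_k\to0$, and the third line of (9) gives $\mathcal E_t\to0$.

If $\nu<1$, then $w_{k+1}/w_k=1-O(s_k^{\omega-1})$, while $\eta_k$ is of order $s_k^{\omega-\nu}$. Thus $w_{k+1}\ge(1-\eta_k/2)w_k$ for large $k$. Induction in (14) gives $\Psi_k=O(w_k)$. The rate then follows from (13) and (9).

(b) By (8) and the boundedness of $W_k$, we have $C_4\mathbb E[W_k\mid\mathcal F_{s_k}]\le w:=C\sqrt a$. This is at most $1/4$ for small $a_0$. Since $G_k$ is $\mathcal F_{s_k}$-measurable, (13) and (14) hold for expectations, with $w_k=w$. It follows that
$$
\mathbb E(e_k+d_k)\le C(1-b/a)^k\mathcal E_0+C\sqrt a .
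$$
Time $t$ lies in a window with $k\ge at/L-1$, and the third line of (9) completes the proof. ∎

When $\omega<\nu$, the theorem puts no condition on $a$ and $b$. For example, $\varepsilon$-greedy R-learning with the early test, $\alpha_t=(t+1)^{-2/3}$ and $\beta_t=(t+1)^{-3/4}$ converges in every finite communicating MDP. The proof assumes neither bounded iterates, nor a unique optimal policy, nor convergent visit frequencies.

**Remark 1.** Part (a) remains true if, almost surely, the bounds in (A2) hold for all large $t$. To see this, clip the stepsizes to those bounds from a time $t^*$ on, run the proof with $s_0\ge t^*$, and let $t^*\to\infty$. Under (A1), all visit counts and the number of open gates eventually exceed a fixed multiple of $t$. So the theorem also covers stepsizes that are powers of these counts.

**Remark 2.** Taking $\chi_t\equiv1$ proves convergence of Differential $Q$-learning with a small stepsize ratio, stepsizes indexed by time, and behavior that depends on the table. In a weakly communicating MDP, and in particular in a unichain one, the trajectory almost surely enters the closed communicating class. Part (a) then applies to the table on that class.

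## 4 Case Study

Theorem 1 requires the gain to be learned slowly and the gate to be fixed before the outcome is seen. We now show that each requirement is needed. In both examples the behavior is $\varepsilon$-greedy, and the stepsizes are exactly $\alpha_t=a_t$ and $\beta_t=b_t$.

### 4.1 R-Learning with a Fixed Stepsize Ratio

The threshold $\eta_0$ in Theorem 1 depends on the MDP, and this dependence cannot be removed. The cause is a linear instability of the kind found for policy evaluation by Antrobius and Zhang (2026). Here it is produced by the algorithm's own exploration.

**Theorem 2 (No Universal Ratio).** For every $\varepsilon\in(0,1]$ and $\eta_1>0$, there is a communicating unichain MDP with $25$ states and two actions that has the following property. For all $\eta\ge\eta_1$, $a>0$ and $\omega\in(0,1]$, and all initial values, R-learning with the early test and $\beta_t=\eta\alpha_t$ converges with probability zero.

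*Proof.* *The MDP.* There are states $0,1,2$ and $22$ leaves. The action *wait* has a reward uniform on $[-1,1]$. At state $0$ it stays put. Elsewhere it moves one step along
$$
\text{leaf}\to2\to1\to0
$$
with probability $\kappa=\varepsilon/44$, and otherwise stays put. Let $P$ be its transition matrix. The action *reset* has a reward uniform on $[-2,0]$ and draws the next state from a distribution $\varphi$. Rewards are independent of transitions.

For a parameter $\tau\in(0,1/25]$, put $\pi(0)=1-24\tau$ and $\pi(i)=\tau$ for $i\ne0$. With $p=1-\varepsilon/2$, define
$$
\varphi=\frac{\pi-p\,\pi P}{1-p}.
$$
We have $\pi P\le(1+22\kappa)\pi$ and $p(1+22\kappa)<1$, so $\varphi$ is a positive probability vector. The MDP is communicating, and every policy reaches state $0$. When wait is played with probability $p$ in every state, the stationary distribution is $\pi$.

Clearly $\rho^*=0$. Let $q\in\mathcal Q$, with value vector $V$. The inequality $V\ge PV$ gives $V(i)\ge V(0)$ for all $i$. Reset cannot be greedy at a maximizer of $V$, so the maximum propagates along the arrows to state $0$. Hence $V$ is constant, and $q(i,\text{wait})=q(i,\text{reset})+1$ for all $i$.

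*An unstable direction.* While wait is the unique greedy action in every state, the vector $\theta_t=(V_t,\rho_t)$ changes only at wait steps. At those steps,
$$
\theta_{t+1}=\theta_t+\alpha_t\big(R_t-\rho_t+V_t(i_{t+1})-V_t(i_t)\big)\,(\mathbf 1_{i_t},\eta),\tag{15}
$$
where $\mathbf 1_i$ is the $i$th unit vector. The increments lie in the subspace $E=\{(V,\rho):\rho=\eta\sum_iV(i)\}$. Let $\bar A$ be the stationary mean of the linear part of the increment, per unit stepsize. It maps into $E$, and
$$
(\bar A\theta)(i)=p\,\pi(i)\big((PV)(i)-V(i)-\rho\big).
$$

We look for an eigenvector in $E$ with eigenvalue $p\tau\kappa z$. Let its values be $v_0=1,v_1,v_2$ at states $0,1,2$, and $v_3$ at every leaf. The eigenvalue equations for $V$ read
$$
\rho=-\frac{\tau\kappa z}{\pi(0)},\qquad(1+z)v_l=v_{l-1}+\frac{\tau z}{\pi(0)}\quad(l=1,2,3).
$$
Membership in $E$ is the remaining condition
$$
1+v_1+v_2+22v_3+\frac{\tau\kappa z}{\eta\,\pi(0)}=0.\tag{16}
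$$
As $\tau\to0$, the left side of (16) tends to
$$
\frac{z^3+4z^2+6z+25}{(1+z)^3},
$$
uniformly for $z$ in compact subsets of the right half-plane and for $\eta\ge\eta_1$.

The cubic equals $1$ at $z=-4$, so it has a real root below $-4$. Its roots sum to $-4$, so one of them has positive real part. By Rouché's theorem, we can fix $\tau$ so small that (16) has a root with positive real part for every $\eta\ge\eta_1$.

*The iterates cannot stay bounded.* Fix a time $s$. From time $s$, run an auxiliary process that plays wait with probability $p$ and always uses (15). Couple it to the algorithm so that the two agree for as long as wait is the unique greedy action everywhere. The auxiliary state-action path is a Markov chain that does not depend on the rewards.

Given this path, (15) is an affine recursion with linear parts $I+\alpha_tA_t$. Use the blocks of Sec. 3.2, whose step sums tend to $1/2$. The partial sums of $\alpha_t(A_t-\bar A)$ within a block tend to zero almost surely, by the Poisson equation for the chain and Azuma's inequality. Summation by parts and Gronwall's inequality then show that the product of the linear parts over a block tends to $\exp(\bar A/2)$.

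Split $E$ into the invariant subspace of $\exp(\bar A/2)$ for eigenvalues of modulus greater than $1$ and its invariant complement. In adapted norms, consider the cone where the first component is at least as large as the second. Every matrix close enough to $\exp(\bar A/2)$ preserves this cone and expands the first component by a fixed factor greater than $1$. So, from any sufficiently late block boundary $s'$, the products of the linear parts are unbounded on $E$.

Condition on $\mathcal F_s$ and on the path. Choose such an $s'$, late enough that wait has been played at every state during $[s,s')$. The rewards in this interval determine $\theta_{s'}$ through an affine map. This map is onto $\theta_s+E$, because suitable real rewards produce any sequence of temporal differences. Hence $\theta_{s'}$ has a density on $\theta_s+E$.

Given the later rewards, the starting points in $\theta_s+E$ with bounded orbits form either the empty set or a proper affine subspace. So the auxiliary process is almost surely unbounded.

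If the algorithm converges, then wait is the unique greedy action everywhere from some time $s$ on. Moreover $\rho_t\to0$, $\operatorname{sp}(V_t)\to0$, and $\rho_t-\eta\sum_iV_t(i)$ is constant after $s$. Thus $\theta_t$ is bounded and coincides with the auxiliary process. This has probability zero for each of the countably many $s$. ∎

The instability comes from a delay. An error in the gain moves $V(0)$ at once, but it reaches the leaves only after three lags, and the leaves make up most of the sum that feeds back into the gain.

### 4.2 R-Learning with the Late Test

The early and late tests differ only when two entries are within about one stepsize of each other, so one might expect the difference to vanish with the stepsize. It does not. An overestimated gain pushes the greedy entry down until it meets the others, and near-ties then persist. A bad reward tends to cost the action its greedy status, so the late test discards bad rewards and keeps good ones.

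**Theorem 3 (Failure of the Late Test).** For every $\varepsilon\in(0,1)$, there are a constant $C$ and a one-state MDP with a unique optimal action and $\rho^*=-4$ for which the following holds. Run R-learning with the late test from $Q_0=0$ and $\rho_0=0$, with
$$
0\le\omega\le\nu\le1,\qquad\nu>\tfrac12,\qquad a\le\tfrac12,\qquad b/a\le\varepsilon/40 .
$$
Then, with probability at least $1-C\sum_t\beta_t^2$, we have $\rho_t\ge-1$ for all $t$, and a suboptimal action is greedy infinitely often.

*Proof.* Put
$$
\kappa=\frac{(1-\varepsilon)^2}{48},\qquad c=\kappa(1-\varepsilon),\qquad m=\lceil40/c\rceil .
$$
There are $m$ actions, and every reward is $1$ or $-9$. Action $1$ pays $1$ with probability $1/2$, and every other action does so with probability $1/3$. Thus $\rho^*=-4$. In this proof, $C$ depends only on $\varepsilon$.

Let $\chi_t$ be the late gate. Equation (2) becomes $\rho_{t+1}=\rho_t+\beta_t\chi_t(R_t-\rho_t)$, so $\rho_t\in[-9,1]$. The ratio $\eta_t=\beta_t/\alpha_t$ is nonincreasing. Also $\alpha_{t+1}\ge\alpha_t/2$ and $\eta_{t+1}\ge\eta_t/2$.

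*Step 1: the late test adds a nonnegative term.* Let $g_t=V_t-Q_t(u_t)$ and $\Delta V_t=V_{t+1}-V_t$. Let $z_t\ge0$ be the difference between the two largest entries of $Q_t$. Define $J_t$ by
$$
\rho_{t+1}-\rho_t=\eta_t(\Delta V_t+J_t).
$$
The updated entry equals $V_t+\alpha_t(R_t-\rho_t)-(1-\alpha_t)g_t$. If $\chi_t=1$, this entry is $V_{t+1}$, so $J_t=(1-\alpha_t)g_t\ge0$. If $\chi_t=0$, then $J_t=-\Delta V_t\ge0$, and this equals $z_t$ when $u_t$ was greedy before the update. With $h_t=1-\rho_t$, we always have
$$
-10\alpha_t\le\Delta V_t\le\alpha_th_t,\qquad0\le J_t\le20\alpha_t .
$$

*Step 2: a drift inequality.* We claim that, whenever $\rho_t\ge-1$,
$$
\mathbb E\Big[\tfrac12\big(\eta_tJ_t+\eta_{t+1}J_{t+1}\big)-\kappa\eta_t\Delta V_t\ \Big|\ \mathcal F_t\Big]\ge c\beta_th_t.\tag{17}
$$
Here $0\le h_t\le2$. There are three cases.

- Suppose $z_t\ge\alpha_t(9+\rho_t)$. The greedy action stays greedy when it is played. No other action can reach $V_t$, since $(1-\alpha_t)z_t\ge4\alpha_t>\alpha_th_t$. Hence $\mathbb E[\Delta V_t\mid\mathcal F_t]\le-3(1-\varepsilon)\alpha_t$, which gives (17).
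- Suppose $\alpha_t\le z_t<\alpha_t(9+\rho_t)$. With probability at least $(1-\varepsilon)/2$, the greedy action is played and pays $-9$. Then $\chi_t=0$ and $J_t=z_t\ge\alpha_th_t/2$.
- Suppose $z_t<\alpha_t$. With probability at least $(1-\varepsilon)^2/6$, the next two actions are greedy and pay $1$ and then $-9$. After the first, $\alpha_th_t\le z_{t+1}<3\alpha_t$ and $\rho_{t+1}\ge-1$. The second lowers its entry by at least $8\alpha_{t+1}\ge4\alpha_t$. So $J_{t+1}=z_{t+1}\ge\alpha_th_t$.

In the last two cases, the terms in $J$ contribute at least $(1-\varepsilon)^2\beta_th_t/24=2\kappa\beta_th_t$ to (17). The term in $\Delta V_t$ removes at most $\kappa\beta_th_t$. This proves (17).

*Step 3: a barrier.* Let $\bar Q_t$ be the mean of the $m$ entries, and define
$$
H_t=\rho_t-(1+\kappa)\eta_t(V_t-\bar Q_t)\le\rho_t .
$$
Put $\tilde g_t=\min\{g_t,10m/\varepsilon\}$. Only one entry changes per step, so $\bar Q_{t+1}-\bar Q_t\ge\alpha_t(\tilde g_t-10)/m$. Since $\eta_t$ is nonincreasing,
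$$
H_{t+1}-H_t\ \ge\ Y_t:=\eta_tJ_t-\kappa\eta_t\Delta V_t+(1+\kappa)\beta_t\frac{\tilde g_t-10}{m}.
$$
Let $Y'_t=Y_t+\frac12(\eta_{t+1}J_{t+1}-\eta_tJ_t)$. Uniform exploration gives $\mathbb E[\tilde g_t\mid\mathcal F_t]\ge\min\{\varepsilon(V_t-\bar Q_t),10\}$. So, by (17), whenever $-1\le H_t\le0$,
$$
\mathbb E[Y'_t\mid\mathcal F_t]\ge\beta_t\Big(ch_t-\frac2m\max\big\{10-\varepsilon(V_t-\bar Q_t),\,0\big\}\Big)\ge0 .
$$
For the last inequality, if $\rho_t\le1/2$, then $ch_t\ge c/2\ge20/m$. If $\rho_t>1/2$, then $H_t\le0$ forces $V_t-\bar Q_t\ge1/(4\eta_t)\ge10/\varepsilon$.

Both $|Y_t|$ and $|Y'_t|$ are at most $C\beta_t$, and $Y'_t$ is $\mathcal F_{t+2}$-measurable. The terms $Y'_t-\mathbb E[Y'_t\mid\mathcal F_t]$ therefore form two martingale difference sequences, one for even $t$ and one for odd $t$. By Doob's inequality, with probability at least $1-C\sum_t\beta_t^2$, their sum over every time interval is at least $-1/2$.

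Work on this event. Suppose that $H$ first falls below $-1$ at time $s'$. Let $s<s'$ be the last earlier time with $H_s\ge0$, which exists because $H_0=0$. Then $-1\le H_t<0$ for $s<t<s'$. The differences $Y'_t-Y_t$ telescope, so
$$
-1>H_{s'}-H_s\ge\sum_{s\le t<s'}Y_t\ge-\tfrac12-Cb .
$$
This is impossible when $b$ is below a constant depending on $\varepsilon$. For larger $b$, the probability bound in the theorem is trivial after enlarging $C$. Hence $\rho_t\ge H_t\ge-1$ for all $t$, with the stated probability.

Finally, suppose that action $1$ is the only greedy action from some time on. From then on $\chi_t=\mathbb 1\{u_t=1\}$, so $\rho_t$ is a Robbins–Monro average of the rewards of action $1$. It tends to $-4$ almost surely on this event, which is incompatible with $\rho_t\ge-1$. ∎

The probability of failure tends to one as $b\to0$. When $0<\omega<\nu$, Theorem 1 shows that the early test converges almost surely on the same MDP, with the same exploration, stepsizes and initial values. The two programs differ only in the position of the test.

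## 5 Conclusion

We have shown that R-learning converges in every finite communicating MDP when greediness is tested before the table is updated and the gain is learned slowly. The reason is that a wrong gain estimate eventually gives every Bellman residual the same sign, even when the entries learn at unequal and changing rates. With stepsizes indexed by time, no fixed ratio is safe for all MDPs. With the late test, even a vanishing ratio is not safe. An implementation should therefore record whether the action is greedy before changing the table, and let $\beta_t/\alpha_t$ tend to zero.

The constants obtained through Lemma 2 are very large. We have not determined how the best threshold $\eta_0$, or the constants in the rates, scale with the size and diameter of the MDP. Sharp bounds on them, and an extension of Lemma 4 to function approximation, remain open.
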